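\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Regret Bound for\\ Exemplar Guided Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of labelling a dataset when some of the candidate classes are too rare to matter and we are not told which. Exemplar Guided Active Learning (EGAL) searches for each class until it finds an example or is confident that the class falls below a frequency threshold. Hartford et al.\ bound its regret against an agent that knows the frequencies by a quantity logarithmic in the labelling budget. We give a short proof of their bound that uses one union bound and no concentration inequality. A class that is still being searched for has never been observed, so its estimated frequency is zero and the number of uniform samples needed to discard it is known in advance. We make explicit the conventions on which the original proof relies and show that none can be dropped. Under them we obtain the original bound from a sharper one, which needs no gap between the class frequencies and the threshold.
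\end{abstract}

\section{Introduction}

Suppose that we want labelled examples of the senses of the word ``crane.'' A dictionary lists a machine, a bird, and an iron arm that holds a kettle over a fire. The last sense may be missing from our corpus, in which case every label spent looking for it is wasted. The EGAL algorithm of \citet{hartford} limits this waste by giving up on a sense once an upper confidence bound on its frequency drops below a threshold $\gamma$. Their main theorem (Theorem 4) compares EGAL with an oracle that knows which senses to skip. If the budget is $n$, the utility of examples of each class is concave, $k$ of the frequencies $p_y$ are at least $\gamma$, and $\Delta=\min_y|p_y-\gamma|>0$, it bounds the regret by
\begin{equation}\label{eq:original}
\regret\le 1+k\left[\frac{2\log n}{\Delta^2}+\frac{2+\Delta^2}{n\Delta^2}\right].
\end{equation}

The original proof treats the stopping rule as an estimation problem and tracks the deviations of the estimates $\hat p_y$. Our starting point is that EGAL also stops searching for a class as soon as it sees one example. The stopping rule therefore only matters when $\hat p_y=0$, and then it is simply a deadline. With high probability every common class appears before the deadline. After the deadline EGAL can do at least as well as it would by copying the oracle, so it loses at most the labels spent up to that point.

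This paper makes two contributions. First, we turn this observation into a complete, elementary proof of \eqref{eq:original}. The proof gives the smaller bound $1+k+\log n/(2\max\{\gamma,\Delta\}^2)$. Second, we state the theorem precisely. Its printed form omits three conventions that its proof uses: the scale of the utility, the behaviour of the learner after the search, and the counting of each search step as a uniform sample. We adopt these three conventions, and show in Section~\ref{sec:examples} that \eqref{eq:original} is false if any one of them is dropped.

\section{Related Work}

\paragraph{Active learning with search}
\citet{attenberg} proposed searching for examples of rare classes under extreme skew, and \citet{beygelzimer} analysed active learning with a search oracle. \citet{hartford} automated the search using embeddings, and theirs is the only proof of \eqref{eq:original} that we know of. It resembles the usual analysis of upper confidence bound algorithms \citep[Chapter 7]{lattimore}. It decomposes the regret by class, applies Hoeffding's inequality once to false rejections and once to the length of the search, splits the gap with an auxiliary parameter, sums a geometric tail, and compares how often the two agents select each class. We need none of these steps. We also avoid two places where that argument needs further justification: it applies a fixed-time bound to an event involving all times, and it applies Hoeffding's inequality to a class chosen from the data.

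\paragraph{Inference from zero counts}
The probability calculation that we use is classical. An event of probability $p$ is missed in $m$ independent trials with probability $(1-p)^m$. This is the zero-count case of the interval of \citet{clopper} and underlies the ``rule of three'' \citep{hanley}. Combined with a union bound, it is the Occam's razor argument of \citet{blumer}. \citet{painsky} and \citet{colombi} give refined simultaneous bounds for unobserved categories, and the latter use them to build stopping rules. \citet[Lemma 3]{hartford} themselves consider zero counts for classes missing from the dictionary, but do not exploit them in their regret proof. Comparing two policies by letting one imitate the other is also a standard device. What we add is the observation that these two ideas suffice for the whole regret bound.

\section{Exemplar-guided active learning}

There are $K$ candidate classes, and a uniform draw from the corpus, made with replacement, has class $y$ with probability $p_y$. Fix $\gamma\in(0,1)$. The classes in $C=\{y:p_y\ge\gamma\}$ are \emph{common}, the others are \emph{rare}, and $k=|C|$. An agent labels one example in each of $n$ rounds. As in the original proof, we consider the $\epsilon$-greedy version of EGAL, test the stopping rule after every step, and use confidence level $\delta=1/n$.

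\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: EGAL with $\epsilon$-greedy sampling.}
Start with the active set $\A=\{1,\dots,K\}$. In each round, do one of the following.
\begin{itemize}
\item If $\A\ne\emptyset$, \emph{search}. With probability $\epsilon$ label a uniform draw, and otherwise take a guided step. Then remove from $\A$ every class that has been seen, and \emph{discard} from $\A$ every class whose upper confidence bound is below $\gamma$.
\item If $\A=\emptyset$, label the example chosen by the \emph{active learner}.
\end{itemize}
\end{minipage}}
\end{center}
The \emph{oracle} runs the same algorithm, except that it starts from $\A=C$ and never discards a class.

\paragraph{Guided search}
In EGAL a guided step labels a point near the exemplar of an active class. We allow it to follow any rule, so we assume nothing about the embedding. Only uniform draws enter the estimates $\hat p_y$. The original proof uses $t$ uniform samples after $t$ steps, and identifies the length of the search with the number of uniform samples. In our notation this convention is $\epsilon=1$. We treat every $\epsilon\in(0,1]$.

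\paragraph{Active learning}
Holding $j$ examples of a common class $y$ has utility $U_y(j)$, where $U_y$ is concave on $\{0,1,2,\dots\}$. A list $D$ of labelled examples, of which $T_y(D)$ have class $y$, is worth
\[
W(D)=\sum_{y\in C}U_y\bigl(T_y(D)\bigr).
\]
We use the scale $0\le U_y(j)\le j$, as the original proof does when it bounds the cost of losing a class. By concavity the increments of $U_y$ then lie in $[0,1]$: the first is at most $1$, and a negative one would eventually make $U_y$ negative. Thus $W(\emptyset)=0$, and
\begin{equation}\label{eq:scale}
\text{adding one example to a list increases $W$ by an amount in $[0,1]$.}
\end{equation}

\citet{hartford} describe the active learning strategy as that of the optimal agent, and treat EGAL as unconstrained once its search ends. We formalise this by a weak consequence of optimality. Call a list \emph{complete} if it contains every common class. Let $Q(D)$ be the list of $n-|D|$ further examples that the active learner labels, using fresh randomness, when it starts from $D$. Writing $+$ for concatenation, we require that
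\begin{equation}\label{eq:learner}
\E\,W\bigl(D+Q(D)\bigr)\ \ge\ \E\,W\bigl(D+Q(D')\bigr)
\quad\text{for all complete $D,D'$ with $|D|=|D'|<n$.}
\end{equation}
Any learner that maximises expected final utility satisfies \eqref{eq:learner}, because choosing queries as though it held $D'$ is one of its options. So does any learner whose query distribution depends only on the round. One example is cycling through the common classes, which gives each the share $1/k$ used for the oracle in the original proof.

\paragraph{Stopping conditions}
After $j\ge1$ uniform draws, the upper confidence bound on $p_y$ is either
\[
\hat p_y+\sqrt{\frac{\log n}{2j}}\quad\text{(Hoeffding)}
\qquad\text{or}\qquad
\max\Bigl\{x\in[0,1]:\mathrm{KL}(\hat p_y,x)\le\frac{\log n}{j}\Bigr\}\quad\text{(Chernoff)},
\]
where $\mathrm{KL}$ is the relative entropy between Bernoulli distributions. Nothing is discarded before the first uniform draw. \citet{hartford} analyse the first rule and implement the second. We handle both by setting $r(x)=2x^2$ for the first and $r(x)=\mathrm{KL}(0,x)=-\log(1-x)$ for the second, with $-\log 0=\infty$. In either case
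\begin{equation}\label{eq:rate}
2x^2\le r(x)\le-\log(1-x)\qquad(0\le x\le1),
\end{equation}
as one sees by integrating $4x\le1/(1-x)$. Every unseen class has $\hat p_y=0$, so all unseen classes share one deterministic bound $u_j$. For $x\in(0,1]$ we have $u_j<x$ exactly when $j\,r(x)>\log n$. Define
\[
\theta=\max\bigl\{\gamma,\ \min_y p_y\bigr\},
\qquad
M=\min\{j\ge1:u_j<\theta\}=1+\Bigl\lfloor\frac{\log n}{r(\theta)}\Bigr\rfloor .
\]
Every common class has $p_y\ge\theta$, and $\theta=\gamma$ if any class is rare.

We run both agents on the same randomness. In advance, toss an $\epsilon$-coin for each round $1,2,\dots$ and make independent uniform draws $X_1,X_2,\dots$. An agent that is still searching in the round of the $j$th head labels $X_j$. Let $S$ be the round of the $M$th head, so that $\E S=M/\epsilon$. Let $G$ be the event that every common class occurs among $X_1,\dots,X_M$.

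\begin{lemma}[Deadline]\label{lem:deadline}
We have $\Prob(G^c)\le k/n$. If $G$ holds and $S\le n$, then after round $S$ each agent has a complete list and an empty active set.
\end{lemma}

\begin{proof}
By a union bound, \eqref{eq:rate} and the choice of $M$,
\[
\Prob(G^c)\le k(1-\theta)^M\le k\,e^{-Mr(\theta)}\le k/n .
\]
For $j<M$ we have $u_j\ge\theta\ge\gamma$, so no unseen class is discarded before round $S$. An agent that lacks a common class after round $S$ has therefore searched in all of the first $S$ rounds and has labelled $X_1,\dots,X_M$. This is impossible on $G$, so every common class has been seen and is inactive. If a rare class is still active at the start of round $S$, then $u_M<\theta=\gamma$, so that class is either seen or discarded in this round.
\end{proof}

\paragraph{Regret analysis}
Let $D_t$ and $D_t^*$ be the lists held by EGAL and the oracle after round $t$. The regret is the expected difference in utility summed over the common classes,
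\[
\regret=\E\bigl[W(D_n^*)-W(D_n)\bigr].
\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:scale} and \eqref{eq:learner}. For either stopping rule, every $n\ge1$ and every $\epsilon\in(0,1]$,
\begin{equation}\label{eq:new}
\regret\le k+\frac1\epsilon\left(1+\frac{\log n}{r(\theta)}\right).
\end{equation}
If $\Delta>0$, then \eqref{eq:original} holds under the original convention $\epsilon=1$. For the Chernoff rule it also holds whenever $k\epsilon\ge2\Delta$.
\end{theorem}

The proof charges $S$ on the event $G$ and $n$ on its complement. It is written out in Appendix~\ref{app:proof}.

\section{Examples}\label{sec:examples}

One instance shows why each convention is needed. Take $\gamma=1/2$, $(p_1,p_2,p_3)=(3/4,1/4,0)$ and $U_1(j)=j$, and let $n$ be large. Then $k=1$, $\Delta=1/4$, and $W$ counts the examples of class 1. Both $M$ and the right side of \eqref{eq:original} are $\Theta(\log n)$.

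\paragraph{The scale of the utility}
Let $\epsilon=1$ and let the active learner always label class 1. Class 3 never appears, so EGAL searches for exactly $M$ rounds and spends $M/4$ labels on class 2 in expectation. The oracle spends at most $1/3$ in expectation. Hence $\regret\ge M/4-1/3$, and the order $\log n$ is attained. Multiplying $U_1$ by a large constant preserves concavity and violates \eqref{eq:original}.

\paragraph{The rate of uniform sampling}
Keep this learner. Suppose that guided steps for class 1 return class 1, and those for classes 2 and 3 return class 2. If no uniform draw occurs, EGAL never stops searching and collects at most one example of class 1, while the oracle collects $n$. Thus $\liminf_{\epsilon\to0}\regret\ge n-1$, and \eqref{eq:original} cannot hold for all $\epsilon$.

\paragraph{The active learner}
Let $\epsilon=1$ and let the learner alternate among the classes it has seen. With probability $3/4$ the oracle's first draw has class 1 and it earns $n$. Otherwise it earns $n/2-O(1)$ in expectation. With probability tending to one, EGAL sees both classes 1 and 2 during its search, and then it earns at most $n/2+M$. Hence $\regret\ge3n/8-o(n)$, so it is not enough for the two agents merely to share a learner.

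\section{Conclusions}

The stopping rule of EGAL acts only on classes that have never been seen, and for these classes it is a deadline. The regret bound then follows from the probability of missing a common class before that deadline. The gap $\Delta$ and the number of rare classes play no role, and with the Chernoff rule the logarithmic term is at most $(\log n)/(\epsilon\gamma)$. Like the original proof, ours does not cover the importance-weighted version of the algorithm.

\section*{Broader Impact}

This paper analyses an existing method. The explicit deadline may help practitioners budget for annotation in advance. The guarantee gives no weight to classes below the threshold, which may include word senses used mainly by small communities.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}
By \eqref{eq:scale}, the loss $W(D_n^*)-W(D_n)$ is always at most $n$. In particular it is at most $S$ when $S\ge n$. Suppose that $G$ holds and $S<n$. Condition on the coins, the draws $X_j$ and the first $S$ rounds of both agents. By Lemma~\ref{lem:deadline}, the lists $D_S$ and $D_S^*$ are complete and the active learner makes all remaining queries. Therefore
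\[
\E\,W\bigl(D_S^*+Q(D_S^*)\bigr)
\ \le\ S+\E\,W\bigl(D_S+Q(D_S^*)\bigr)
\ \le\ S+\E\,W\bigl(D_S+Q(D_S)\bigr).
\]
The first inequality is \eqref{eq:scale}: deleting $D_S^*$ costs at most $S$, and adding $D_S$ costs nothing. The second is \eqref{eq:learner}. The conditional expected loss is thus at most $S$ throughout $G$, and
\[
\regret\le\E S+n\,\Prob(G^c)\le M/\epsilon+k .
\]
This proves \eqref{eq:new}.

It remains to compare constants. We may assume $k\ge1$, since otherwise $\regret=0$. Because $\log n+1/n\ge1$, the right side of \eqref{eq:original} is at least
\begin{equation}\label{eq:target}
1+\frac{k(\log n+3)}{2\Delta^2}.
\end{equation}
Also $\Delta\le|\min_y p_y-\gamma|\le\theta\le1$. For $\epsilon=1$, \eqref{eq:rate} and \eqref{eq:new} give
\begin{equation}\label{eq:final}
\regret\le1+k+\frac{\log n}{2\theta^2}\le1+\frac{k(\log n+2)}{2\Delta^2},
\end{equation}
which is less than \eqref{eq:target}. For the Chernoff rule we have $r(\theta)\ge\theta\ge\Delta$. If $k\epsilon\ge2\Delta$, then \eqref{eq:new} gives $\regret\le k+k(1+\log n)/(2\Delta^2)$, which is again less than \eqref{eq:target}.
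\end{proof}

\subsection{Other readings of the original model}

The proof above does not use the following remarks. They show that it survives other ways of formalising the original argument.

\paragraph{Regret that peaks when the search ends}
The original proof asserts that, unless a common class is discarded, the loss is largest at the end of the search. One may assume this in place of \eqref{eq:learner}. On $G$ the search lasts at most $S$ rounds, during which the oracle gains at most $S$, so the loss is at most $S$ directly. Theorem~\ref{thm:main} follows as before, and under this reading the oracle may follow any strategy.

\paragraph{Rejecting a class after seeing it}
The original proof also charges for a common class that fails the Hoeffding test after it has been seen, although the class is by then inactive. Even if any such failure costs the full $n$, \eqref{eq:original} still holds for $\epsilon=1$. Hoeffding's inequality \citep{hoeffding} states that, for $a>0$, the mean of $j$ independent Bernoulli($p$) variables is at most $p-a$ with probability at most $e^{-2ja^2}$. A failure at draw $j$ requires such a deviation with $a=\Delta+\sqrt{\log n/(2j)}$, so it has probability at most $e^{-2j\Delta^2}/n$. Summing over $j\ge1$ and the common classes bounds the probability of any failure by $k/(2n\Delta^2)$. The extra regret is at most $k/(2\Delta^2)$, which is the difference between \eqref{eq:target} and the right side of \eqref{eq:final}.

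\end{document}
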